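# Complexity of computing the Perron root from values of the characteristic polynomial

Claude

*Autonomous unpublished manuscript*

**Abstract**

Nesterov and Protasov compute the spectral radius of a non-negative $n\times n$ matrix by applying the Newton method to its characteristic polynomial. Their analysis uses only the semi-dominance of the Perron root, and the method can take order $n$ evaluations even for a fixed accuracy. We determine how far this can be improved by methods that see only exact values of the polynomial and of its successive derivatives. Let the root lie in $[0,1]$, and let the accuracy $\epsilon<1/2$ be fixed. For deterministic methods, the optimal number of evaluations is of order $n/\ln n$ for polynomials with a semi-dominant root, and of order $\sqrt n$ for non-negative matrices, whether or not complex points are allowed. For randomized methods evaluating at real points, it is of order $n^{1/3}$ for both classes. In particular, neither type of method can extend to non-negative matrices the logarithmic bound known for symmetric ones.

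**Keywords:** non-negative matrices, spectral radius, semi-dominant root, lower complexity bounds, inverse eigenvalue problem

**AMS subject classification:** 15B48, 65F15, 65H04, 68Q17

## 1 Introduction

We ask how many evaluations of $p(\tau)=\det(\tau I_n-A)$ are needed to approximate the spectral radius $\rho(A)$ of a non-negative matrix $A$. Following [9], a real root $\tau_*$ of a real polynomial is called *semi-dominant* if $\operatorname{Re}\lambda\le\tau_*$ for all its roots $\lambda$. We consider two classes:

- $\mathcal P_n$, the monic real polynomials of degree $n$ with a semi-dominant root $\tau_*\in[0,1]$;
- $\mathcal N_n$, the characteristic polynomials of non-negative $n\times n$ matrices with $\rho(A)\le1$.

By the Perron–Frobenius theorem, $\mathcal N_n\subset\mathcal P_n$ and $\tau_*=\rho(A)$. For a given $\epsilon\in(0,\frac12)$, the problem is as follows:
$$\text{find }\hat\tau\ \text{ such that }\ |\hat\tau-\tau_*|\le\epsilon. \tag{1}$$

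The polynomial is available only through an oracle. The first call at a point $\tau$ returns $p(\tau)$, the second call at that point returns $p'(\tau)$, and so on. The answers are exact, the points may be chosen adaptively, and all other computations are free. A randomized method has a fixed budget of calls and must solve (1) with probability at least $\frac23$ for every polynomial of the class.

Clearly, $n$ calls determine $p$. We prove that, for every fixed $\epsilon$, the optimal number of calls has the following order.

| Class | Deterministic, real or complex points | Randomized, real points |
|---|---|---|
| $\mathcal P_n$ | $n/\ln n$ | $n^{1/3}$ |
| $\mathcal N_n$ | $n^{1/2}$ | $n^{1/3}$ |

In each case the lower and upper bounds differ by a factor depending only on $\epsilon$.

**Motivation.** Computing the Perron root is the basic operation in the algorithms of Nesterov and Protasov [9] for the closest stable non-negative matrix. In Section 3 of that paper they show that on $\mathcal P_n$ each Newton step reduces the error by the factor $1-\frac1n$. The example $p(\tau)=\tau^n$ shows that this rate is exact for the Newton method. It does not tell us whether another method can use the same information better.

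For polynomials with only real roots, and hence for symmetric matrices, one can. Louis and Vempala [7] gave a deterministic method with $O(\ln n\,\ln\frac1\epsilon)$ evaluations, based on power sums of the numbers $(\tau-\lambda)^{-1}$. For complex roots these sums may cancel. Turán's classical estimate overcomes the cancellation by using $n$ power sums; see Pan [10] for this and for general black-box root-finding. We know of no earlier sublinear bound for the four cases in the table.

For unrestricted polynomials, deterministic lower bounds are easy: one adds to $p$ a polynomial vanishing at all the points used. Here the new root must be semi-dominant, and the new polynomial must come from a non-negative matrix *of the same size*. The Boyle–Handelman theorem [1] gives no bound on that size, and the bound in its constructive version [5] depends on the spectral gap. We use instead an explicit realization of linear size. Its idea comes from the power series factorizations of Kim, Ormes and Roush [4] and the block companion matrices of Laffey and Šmigoc (see [6]).

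The resisting oracle [8] and the use of Gaussian measures against adaptive linear information [11] are standard. Other borrowed tools are credited where they appear.

**Contents.** Section 2 contains the auxiliary facts. In Section 3 we prove the deterministic lower bounds. In Section 4 we construct non-negative matrices whose Perron root is hidden from almost all real points, and derive the randomized lower bound. In Section 5 we show that one scheme, with three choices of test points, attains all these bounds.

**Notation.** For a power or Laurent series $F$, we denote by $[F]_k$ its coefficient of $t^k$. For a power series, $F^{[N]}$ is its Taylor polynomial of degree $N$. The letters $c,C$ denote positive constants that may change from line to line. They depend only on $\epsilon$ in Sections 2–4 and are absolute in Section 5. The dimension $n$ is assumed to be sufficiently large, and the rules of randomized methods are assumed to be measurable.

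## 2 Auxiliary facts

Fix $\epsilon\in(0,\frac12)$ and put
$$\delta=\frac{1-2\epsilon}{6},\qquad R=\frac1\delta,\qquad \mathcal I=\Big[\frac1{1-\delta},\frac1{1-2\delta}\Big]\subset\Big[1,\frac32\Big].$$
Since $3\delta+\epsilon<1-2\delta-\epsilon$, no answer to (1) is correct both for a root $\tau_*\le3\delta$ and for a root $\tau_*\ge1-2\delta$.

### 2.1 Nodes of a method

It is convenient to replace $p$ by $f(t)=t^np(1/t)$. For a characteristic polynomial, $f(t)=\det(I_n-tA)$.

In all our examples, both $\deg f$ and the number of calls $K$ are at most $n/2$. Hence the calls at $\tau=0$ return zero and can be dropped. The calls for $p$ at $\tau\ne0$ are equivalent to the calls for $f$ at $1/\tau$. Adding calls if necessary, we assume that the method makes exactly $K$ calls for $f$, at nonzero *nodes* $t_1,\dots,t_K$, listed with repetitions. Define the real polynomial
$$\omega(t)=t^2\prod_{i=1}^K\frac{(t-t_i)(t-\bar t_i)}{\max\{1,|t_i|\}^2}.$$
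Adding a multiple of $\omega$ to $f$ does not change the answers of the oracle.

The following is a simple form of Cartan's lemma.

**Lemma 1** *Let $1\le a<b$, $K\ge2$, and $t_1,\dots,t_K\in\mathbb C$. Let $s$ be uniformly distributed on $[a,b]$, and put $d_i=\big|s-|t_i|\big|$. Then, with probability at least $0.9$,*
$$\min_i d_i\ge\frac{c_0}K,\qquad \prod_i\frac{d_i}{\max\{1,|t_i|\}}\ge e^{-C_0K},\qquad \sum_i\frac1{d_i}\le C_0K\ln K, \tag{2}$$
*where $c_0,C_0>0$ depend only on $a,b$.*

**Proof:**
The first inequality fails with probability at most $2c_0/(b-a)$, which we make smaller than $\frac1{30}$. Uniformly in $t_i$, the mean of $\ln^+(\max\{1,|t_i|\}/d_i)$ is $O(1)$, and the mean of $\min\{1/d_i,K/c_0\}$ is $O(\ln K)$. It remains to apply Markov's inequality to the two sums. □

We call $s$ *regular* for the nodes if (2) holds. Choose $c_0\le1$ and $C_0$ suitable for both intervals $\mathcal I$ and $[2R,3R]$, and put
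$$\sigma=\frac{c_0}{3K},\qquad x_i=\frac{t_i}s,\qquad \omega_s(t)=\omega(st).$$
For a regular $s\in\mathcal I$, we have $\big||x_i|-1\big|\ge2\sigma$ and
$$|\omega_s(t)|\ge e^{-CK}\ \text{ if }\ \big||t|-1\big|\le\sigma,\qquad |\omega_s(t)|\le e^{CK}\ \text{ if }\ |t|\le4R. \tag{3}$$

We shall twice divide a real polynomial $h$ by $\omega_s$. Suppose $\omega_s$ has no zeros on the circle $|t|=r$. Write
$$h=\omega_sS+\omega_sG, \tag{4}$$
where $S$ is the sum of the principal parts of $h/\omega_s$ at its poles in $|t|<r$. Then $\omega_sS$ is a real polynomial of degree less than $2K+2$. The function $G$ is analytic in $|t|\le r$ and has real Taylor coefficients. Moreover,
$$S(t)=\sum_{\substack{\omega_s(z)=0\\|z|<r}}\operatorname*{Res}_{\zeta=z}\frac{h(\zeta)}{\omega_s(\zeta)(t-\zeta)},\qquad [G]_k=\frac1{2\pi i}\oint_{|\zeta|=r}\frac{h(\zeta)\,d\zeta}{\omega_s(\zeta)\zeta^{k+1}}. \tag{5}$$
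The second formula holds because $S$ is analytic for $|t|\ge r$ and vanishes at infinity.

### 2.2 Realization by non-negative matrices

If all $b_k\ge0$, then $1-\sum b_kt^k$ is realized by a non-negative companion matrix. It turns out that one block of large coefficients allows all the subsequent ones to be negative.

**Lemma 2** *Let $m\ge2$ and $2m\le N\le n/4$. Let $f(t)=1-\sum_{k=2}^Nb_kt^k$, where*
$$b_k\ge0\quad(k<m),\qquad b_k\ge6\quad(m\le k<2m),\qquad b_k\ge-3\quad(k\ge2m).$$
*Then $f(t)=\det(I_n-tA)$ for a non-negative matrix $A$ with $\rho(A)\ge1$.*

**Proof:**
Put $a(t)=3(t^m+\dots+t^N)$ and $v=(1-a)^2-f$. Then $[v]_k=b_k-2[a]_k+[a^2]_k$, where the missing $b_k$ are zero. Since $[a^2]_k\ge9$ for $2m\le k\le N$, all coefficients of $v$ are non-negative. Also, $t^2$ divides $v$. Thus
$$f=\det(I_2-W),\qquad W=\begin{pmatrix}a&v/t\\ t&a\end{pmatrix},$$
and each entry $W_{ij}$ has the form $\sum_{k=1}^dw_kt^k$ with $w_k\ge0$.

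Take two vertices $1,2$. For each entry, add a path $i=i_0\to i_1\to\dots\to i_{d-1}$ through new vertices, with unit weights. Add also the arcs $i_{k-1}\to j$ with weights $w_k$. This graph has at most $4N-2$ vertices. Let $A$ be its weighted adjacency matrix, padded with zeros.

The new vertices span an acyclic graph. Eliminating them by the Schur complement, we get $\det(I_n-tA)=\det(I_2-W)$. The principal submatrix $A'$ corresponding to $W_{11}$ satisfies $\det(I-tA')=1-a(t)$, which vanishes in $(0,1)$. Hence $\rho(A)\ge\rho(A')\ge1$. □

In what follows,
$$H(t)=7\,(t^m+\dots+t^{2m-1}).$$

**Corollary 1** *Let $m$ be sufficiently large, $2m\le N\le n/4$, and $s\in\mathcal I$. Let $u,h$ be real polynomials of degree at most $N$, divisible by $t^2$. Suppose that*
$$0\le[u]_k\le2\delta^k\ \text{ and }\ |[h-H]_k|\le\tfrac\delta4\ \text{ for all }k,\qquad [u]_k+[h]_k\ge0\ \text{ for }k<m.$$
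*Then there are non-negative $n\times n$ matrices $A_0,A_1$ such that*
$$\det(I_n-tA_0)=1-u(t),\qquad \rho(A_0)\le3\delta,$$
$$\det(I_n-tA_1)=1-u(t)-h(t/s),\qquad 1-2\delta\le\rho(A_1)\le1.$$

**Proof:**
For $A_0$, take the companion matrix and note that $|u|\le\frac13$ in the disc $|t|\le\frac1{3\delta}$.

Apply Lemma 2 to $1-u(st)-h(t)$ and divide the resulting matrix by $s$. This gives $A_1$ with $\rho(A_1)\ge1/s\ge1-2\delta$. For $|t|\le1$,
$$|u(t)|+|h(t/s)|\le\tfrac13+\tfrac14+7\delta^{-1}(1-\delta)^m<1.$$
Hence $\rho(A_1)\le1$. □

## 3 Lower bounds for deterministic methods

In this section the nodes may be complex.

### 3.1 Polynomials with a semi-dominant root

**Theorem 1** *Every deterministic method solving (1) on $\mathcal P_n$ needs at least $c\,n/\ln n$ calls in the worst case. This holds even for polynomials with all roots in the disc $|\lambda|\le\tau_*$.*

**Proof:**
For $w\in\mathbb C$ with $|w|\le\frac12$ or $|w|\ge2$, consider the real polynomial
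$$Y_w(x)=\Big(\frac{1+x}2\Big)^{16}\frac{(x-w)(x-\bar w)}{|1-w|^2}.$$
The function $\theta\mapsto\ln|(e^{i\theta}-w)(e^{i\theta}-\bar w)|$ is even. Expanding the logarithms, we see that its second derivative is at most $2\sum_{j\ge1}j2^{-j}=4$. On the other hand, $16\ln\cos\frac\theta2\le-2\theta^2$ for $|\theta|<\pi$. Therefore $|Y_w|\le Y_w(1)=1$ on the unit circle.

Suppose the method makes $K=\lfloor c\,n/\ln n\rfloor$ calls. Run it on $f=1$, that is, on $p(\tau)=\tau^n$. Choose $s\in\mathcal I$ regular for its nodes, and put
$$k_i=\Big\lceil\frac1{\big|\ln|x_i|\big|}\Big\rceil\le2+\frac s{d_i},\qquad w_i=x_i^{k_i},\qquad h(t)=t^2\prod_{i=1}^KY_{w_i}(t^{k_i}).$$
Each $|w_i|$ is at most $1/e$ or at least $e$. Hence $h(1)=1$ and $|h|<1$ in the open unit disc. By (2), $\deg h\le CK\ln K\le n/2$ if $c$ is small.

The polynomial $\tilde f(t)=1-h(t/s)$ vanishes at $s$ and has no zeros in $|t|<s$. So $\tau^n\tilde f(1/\tau)$ has the root $1/s\in[1-2\delta,1]$ and no root of larger modulus. Since $\omega$ divides $\tilde f-1$, the method gives the same answer for this polynomial as for $\tau^n$. One of the two answers is wrong. □

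### 3.2 Non-negative matrices

**Theorem 2** *Every deterministic method solving (1) on $\mathcal N_n$ needs at least $c\sqrt n$ calls in the worst case.*

**Proof:**
Suppose the method makes $K=\lfloor c\sqrt n\rfloor$ calls. Put $m=MK^2$ and $N=3m+2K+2$. The integer $M$, depending only on $\epsilon$, is chosen below; after that, $c$ is taken so small that $N\le n/4$.

Run the method on $1-u$, where $u=\sum_{k=2}^N\delta^kt^k$, and choose a regular $s\in\mathcal I$. Apply decomposition (4) to $H$ with $r=1+\sigma$, and define
$$h=\omega_sG^{[3m]}=H-\omega_sS-\omega_s\big(G-G^{[3m]}\big). \tag{6}$$
This is a real polynomial of degree at most $N$.

The sum of residues in (5) is an integral over the circle $|\zeta|=1-\sigma$, on which $|H|\le7m(1+\sigma)^{-m}$. Also, by (3) and (5),
$$|[G]_k|\le e^{CK}m(1+\sigma)^{2m-k}.$$
Hence, on the unit circle, each of the last two terms of (6) has modulus at most
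$$e^{CK}m\,\sigma^{-1}(1+\sigma)^{-m},$$
with $C$ independent of $M$. Since $m\sigma=Mc_0K/3$, we can choose $M$ so that this bound is at most $\delta^{2K+2}$. The same bound then holds for the Taylor coefficients of both terms. In particular, $|[h-H]_k|\le\delta/4$.

For $k<m$, we have $[h]_k=-[\omega_sS]_k$. This coefficient is zero for $k\ge2K+2$. It is also zero for $k=0,1$, because $t^2$ divides $h$. For the remaining $k$, its modulus is at most $\delta^{2K+2}\le[u]_k$.

Thus Corollary 1 applies. Since $\omega$ divides $h(t/s)$, the method gives the same answer for $A_0$ and $A_1$, which is a contradiction. □

## 4 Lower bound for randomized methods

Now the perturbation $h$ must be chosen before the nodes are known. Its coefficients must still be close to those of $H$, so $h$ is large at $t=1$. We construct it so that, on $[-3R,3R]$, it is exponentially small outside two intervals of length $O(1/K)$ around $\pm1$. This is possible with degree $O(K^3)$.

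### 4.1 Construction of the perturbation

The tools of this subsection are Ingham's product [2] and the usual majority polynomial. Related constructions are known as fast decreasing polynomials [3].

**Lemma 3** *There exist $\kappa\in(0,\frac12]$ and an entire function $F$, real on $\mathbb R$, such that*

1. *$|F(y)|\le e^{C(1+|y|^2)}$ for all $y$;*
2. *$|1-F(y)|\le\frac1{32}$ if $\operatorname{Re}y=0$;*
3. *$|F(y)|\le\frac1{32}e^{-|\operatorname{Re}y|}$ if $|\operatorname{Re}y|\ge1$ and $|\operatorname{Im}y|\le\kappa$.*

**Proof:**
Consider the entire function
$$\varphi(x)=a\prod_{j\ge1}\Big(\frac{\sin(xj^{-3/2})}{xj^{-3/2}}\Big)^2,\qquad a>0.$$
It is non-negative on $\mathbb R$. We have $|\sin z/z|\le e^{|\operatorname{Im}z|}\min\{1,1/|z|\}$. Using the second bound in the minimum when $j^{3/2}\le|x|/2$, we obtain
$$|\varphi(x)|\le C\exp\big(6|\operatorname{Im}x|-\tfrac12|x|^{2/3}\big).$$
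Choose $a$ so that $\int_{\mathbb R}\varphi=1$, and put
$$F(y)=\int_{(y^2-1/2)/\kappa}^{+\infty}\varphi(x)\,dx.$$
Property 1 follows from the bound on $\varphi$. For imaginary $y$, the lower limit is real and at most $-\frac1{2\kappa}$. This gives property 2 for small $\kappa$.

Let $v=|\operatorname{Re}y|\ge1$ and $|\operatorname{Im}y|\le\kappa$. The lower limit has real part at least $v^2/(4\kappa)$ and imaginary part at most $2v$ in modulus. Integrating along the horizontal ray, we get
$$|F(y)|\le C\exp\Big(12v-\tfrac14\big(\tfrac{v^2}{4\kappa}\big)^{2/3}\Big),$$
with $C$ independent of $\kappa$. This gives property 3 for small $\kappa$. □

Let $L=MK$, where the integer $M\ge16/\kappa$ will be fixed in Lemma 4. The constants $C$ below do not depend on $M$. Put $m=\lfloor L/(4\sigma)\rfloor$. For large $K$ we have $8m\le2^L$. The polynomial
$$Q(x)=\sum_{j=L}^{2L-1}\binom{2L-1}{j}x^j(1-x)^{2L-1-j}$$
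satisfies $Q(x)+Q(1-x)=1$ and $|Q(x)|\le(1+2|x|)^{2L}$. Moreover, $|Q(x)|\le(8|x|)^L$ for $|x|\le1$. Define
$$\Psi(t)=\Big(H(t)+2^{-L}\sum_{k=2}^{m-1}t^k\Big)\cdot Q\Big(F\Big(\frac{t-1/t}\sigma\Big)\Big).$$
This function is analytic for $t\ne0$ and has real Laurent coefficients. We need three estimates for it.

*On the unit circle*, $t-1/t$ is imaginary, so the second factor differs from one by at most $4^{-L}$. Hence $\Psi$ differs from its first factor by at most $8m4^{-L}\le2^{-L}$. Consequently,
$$|[\Psi-H]_k|\le2^{1-L}\quad(k\in\mathbb Z),\qquad [\Psi]_k\ge0\quad(2\le k<m). \tag{7}$$

*Near the real axis*, let $d=|\operatorname{Re}t|-1\ge\sigma$ and $|\operatorname{Im}t|\le\kappa\sigma/2$. Then $|\operatorname{Re}(t-1/t)|\ge d$ and $|\operatorname{Im}(t-1/t)|\le\kappa\sigma$. So the second factor is at most $4^{-L}e^{-Ld/\sigma}$ in modulus. The first one is at most $8m|t|^{2m}\le8me^{3md}$. Therefore
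$$|\Psi(t)|\le2^{-L}e^{-Ld/(4\sigma)}. \tag{8}$$

*In the annulus* $1\le|t|\le6R$, property 1 gives $|\Psi|\le e^D$ for an integer $D$ with $\max\{m,L\}\le D\le CLK^2$.

Now put
$$N=4D,\qquad h(t)=\sum_{k=2}^N[\Psi]_kt^k. \tag{9}$$
By (7) and the Cauchy estimate on $|t|=6R$, we have for large $K$
$$\begin{aligned}|h|&\le\sigma^{-1}\big(7(1-\sigma)^m+2^{1-L}\big)\le e^{-L/5}&&\text{if }|t|\le1-\sigma,\\ |h-\Psi|&\le2^{1-L}(3R+1+\sigma^{-1})+e^D2^{-N}\le e^{-L/5}&&\text{if }1+\sigma\le|t|\le3R.\end{aligned} \tag{10}$$
In particular, $|h|\le2e^D$ in the disc $|t|\le3R$.

### 4.2 Interpolation at real nodes

Since the oracle is exact, small values of $h$ at the nodes are not enough. We show that these values, together with the derivatives at repeated nodes, are reproduced by a polynomial that is small in a whole disc.

**Lemma 4** *One can choose $M$, depending only on $\epsilon$, so that the following holds for all large $K$. If the nodes are real and $s\in\mathcal I$ is regular for them, then there is a real polynomial $q$ of degree at most $N$ such that $\omega$ divides $h(t/s)-q(t)$ and $|q|\le e^{-K}$ in the disc $|t|\le R$.*

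**Proof:**
Choose $r\in[2R,3R]$ regular for the points $x_i$. These points are at distance at least $2\sigma$ from both circles $|t|=1$ and $|t|=r$, and $|\omega_s|\ge e^{-CK}$ on the second circle. Consider decomposition (4) of $h$.

Let us estimate $S(t)$ for $|t|=4R$, splitting the sum of residues in (5) into three parts.

The poles in the unit disc give an integral over $|\zeta|=1-\sigma$. At the other poles, write $h=(h-\Psi)+\Psi$. The term $h-\Psi$ gives integrals over $|\zeta|=1+\sigma$ and $|\zeta|=r$. By (3) and (10), these two parts are at most $e^{CK-L/5}$ in modulus.

For the term $\Psi$, take the discs of radius $\kappa\sigma/2$ centered at those $x_i$ for which $1<|x_i|<r$. We integrate over the boundary $\Gamma$ of their union, whose length is at most $\pi\kappa\sigma K\le C$.

Let $\zeta\in\Gamma$ and $d=|\operatorname{Re}\zeta|-1$. Since the nodes are real, (8) applies at $\zeta$. For every $i$, we have $|\zeta-x_i|\ge\kappa\sigma/2$, and hence
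$$\big||x_i|-1\big|\le|\zeta-x_i|+d\le|\zeta-x_i|\Big(1+\frac{2d}{\kappa\sigma}\Big).$$
Together with (2), this gives
$$|\omega_s(\zeta)|\ge\exp\Big(-CK-\frac{4Kd}{\kappa\sigma}\Big).$$
Since $L\ge16K/\kappa$, we get $|\Psi/\omega_s|\le e^{CK}2^{-L}$ on $\Gamma$.

Thus $|\omega_sS|\le e^{CK-L/5}$ on $|t|=4R$. As $\omega_sS$ is a polynomial, this also holds inside the circle.

Further, (5) gives $|[G]_k|\le e^{D+CK}(2R)^{-k}$. Put $N'=N-2K-2$. For $|t|\le R$, we obtain
$$\big|\omega_s\big(G-G^{[N']}\big)\big|\le e^{D+CK}2^{-N}\le e^{CK-L}.$$
So the polynomial
$$\tilde q=h-\omega_sG^{[N']}=\omega_sS+\omega_s\big(G-G^{[N']}\big)$$
has degree at most $N$ and is bounded by $e^{CK-MK/5}$ in $|t|\le R$. It remains to take $M\ge5(C+1)$ and $q(t)=\tilde q(t/s)$. □

### 4.3 The lower bound

**Theorem 3** *Every randomized method that uses only real points and solves (1) on $\mathcal N_n$ needs at least $c\,n^{1/3}$ calls.*

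**Proof:**
Suppose the method makes $K=\lfloor c\,n^{1/3}\rfloor$ calls. Take $h$ and $N$ from (9). Since $N=O(K^3)$, we have $N\le n/4$ for small $c$. For $\xi=(\xi_2,\dots,\xi_N)$, put
$$f_\xi(t)=1-\sum_{k=2}^N\delta^k\Big(1+\frac{\xi_k}N\Big)t^k.$$
Let $\xi$ be a standard Gaussian vector, and let $s$ be independent of it and uniform on $\mathcal I$. We compare two experiments. In the first, the input is $f_\xi$. In the second, it is
$$f_\xi(t)-h(t/s)=f_{\xi+b}(t),\qquad b_k=N(R/s)^k[h]_k.$$
With probability $1-o(1)$, all $|\xi_k|\le N$. Then, by (7) and Corollary 1, the two inputs come from matrices $A_0$ and $A_1$. On inputs outside the class, we extend the rules of the method arbitrarily, keeping $K$ real nonzero nodes.

Fix $s$ and the random choices of the method. On input $f_z$, the $j$th call reveals a scalar product $\langle a_j,z\rangle$, where $a_j$ is determined by the previous answers. By Hermite interpolation, $a_1,\dots,a_K$ are linearly independent. Let $e_1,\dots,e_K$ be their Gram–Schmidt orthonormalization. The run is then described by the numbers $y_j=\langle e_j,z\rangle$, and $e_j$ is a function of $y_1,\dots,y_{j-1}$.

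Given the previous answers, $y_j$ is Gaussian with variance one. Its mean is zero in the first experiment and $\mu_j=\langle e_j,b\rangle$ in the second. So the ratio of the second density of $y$ to the first is
$$\exp\big(\langle\mu,y\rangle-\tfrac12\|\mu\|_2^2\big). \tag{11}$$

Suppose $s$ is regular for the nodes of the run $y$. Take $q$ from Lemma 4, note that $t^2$ divides it, and put $b'_k=NR^k[q]_k$. Since $\omega$ divides $h(t/s)-q(t)$, the vector $b-b'$ is orthogonal to all $a_j$. By Parseval's identity,
$$\|\mu\|_2\le\|b'\|_2\le Ne^{-K}.$$
If also $\|y\|_2\le K$, then the ratio (11) is at least $1-o(1)$, uniformly in the run.

Let $\Omega$ be the event that $s$ is regular, $\|y\|_2\le K$, and $\hat\tau\le3\delta+\epsilon$. In the first experiment the nodes are independent of $s$. By Lemma 1, the probability of $\Omega$ is at least $\frac23-\frac1{10}-o(1)$. Hence, by (11), its probability in the second experiment exceeds $\frac12$. But for $A_1$ the answer $\hat\tau\le3\delta+\epsilon$ is wrong, so this probability is at most $\frac13+o(1)$. This contradiction completes the proof. □

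**Remark 1** The number $\delta$ can be arbitrarily small, and the matrices can be rescaled. So the proofs of Theorems 2 and 3 also apply to testing stability with any fixed margin $\gamma>1$, that is, to distinguishing $\rho(A)\le1/\gamma$ from $\rho(A)\ge\gamma$.

## 5 Methods attaining the lower bounds

### 5.1 General scheme

As in [7], we compute several power sums at one point to the right of the root. We use them to predict $p$ at other points, and then check the prediction.

The parameters are an integer $m$ with $\eta:=2n\,2^{-m}\le\frac12$ and a finite set $T\subset[0,2]$. Starting from $[a,b]=[0,1]$, we repeat the following step until $b-a\le\epsilon$, and then return $b$.

> 1. Put $\Delta=b-a$, $\ \tau=b+\frac\Delta{16}$, $\ r=\frac\Delta8$, and $f(t)=p(\tau-rt)/p(\tau)$.
> 2. By $m+1$ calls at $\tau$, find $\nu_1,\dots,\nu_m$ from the expansion $-\ln f(t)=\sum_{k\ge1}\nu_kt^k/k$. Put $P(t)=\sum_{k\le m}\nu_kt^k/k$ and $g=fe^P-1$.
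> 3. Check that (i) $|\nu_k|\le n4^{-k}$ for $k\le m$, and (ii) $|g(t)|\le\eta$ for $t\in T$.
> 4. If both conditions hold, replace $b$ by $b-\frac\Delta{16}$. Otherwise, replace $a$ by $b-\frac\Delta2$.

There are at most $J=\lceil16\ln\frac1\epsilon\rceil$ steps. Each takes at most $m+1+|T|$ calls, all at real points.

Suppose $\tau_*\in[a,b]$. The zeros of $f$ are $z_j=(\tau-\lambda_j)/r$, where $\lambda_j$ are the roots of $p$, and $\nu_k=\sum_jz_j^{-k}$. By semi-dominance, a zero of the smallest modulus is
$$t_*=(\tau-\tau_*)/r\ge\tfrac12.$$
If $t_*\ge4$, then (i) holds and $|\ln(1+g)|\le n2^{-m}$ on $[0,2]$, so (ii) holds too. Thus a failed check implies $t_*<4$, and hence $\tau_*>b-\Delta/2$. On the other hand, $t_*>1$ implies $\tau_*<b-\Delta/16$.

Call a step *critical* if $t_*\in[\frac12,1]$ and (i) holds. We have shown that the root can be lost only in a critical step in which (ii) also holds.

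In a critical step, $|P|\le n\ln4$ and $|f|\le7^n$ for $|t|\le3$. Therefore
$$g(t_*)=-1,\qquad |g(t)|\le e^{4n}\quad\text{for }|t|\le3. \tag{12}$$
In the disc $|t|<t_*$, define
$$\psi(t)=\ln(1+g(t))=P(t)+\sum_j\ln\Big(1-\frac t{z_j}\Big)=-\sum_{k>m}\frac{\nu_kt^k}k.$$
For $|t|\le t_*-\frac1n$, we have $|\psi|\le n\ln(4n)\le n^2$. At real points $\psi$ is real, so $|g|\le\eta$ implies $|\psi|\le2\eta$ there.

### 5.2 Deterministic methods

**Theorem 4** *On $\mathcal N_n$, problem (1) can be solved deterministically by $O(\sqrt n\,\ln\frac1\epsilon)$ calls at real points.*

**Proof:**
Take $K=\lceil\sqrt n\rceil$, $m=20K$, and $T=\{\frac1K,\frac2K,\dots,1\}$. Consider a critical step. Since $\tau>\rho(A)$, the matrix $(\tau I_n-A)^{-1}$ is non-negative. Hence
$$\nu_k=r^k\operatorname{tr}(\tau I_n-A)^{-k}\ge0.$$
Put $Z(t)=\sum_{m<k\le5n}\nu_kt^k/k$. For $1\le k\le5n$, we have $|[g]_k|=|[e^{-Z}]_k|\le[e^Z]_k$. By (12), $\sum_{k>5n}|[g]_k|\le e^{4n}3^{-5n}\le\frac12$. Therefore
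$$1=|g(t_*)|\le e^{Z(t_*)}-1+\tfrac12,$$
that is, $Z(t_*)\ge\ln\frac32$. For the point $t\in T\cap[t_*-\frac1K,t_*)$, we get
$$-\psi(t)\ge Z(t)\ge\big(1-\tfrac2K\big)^{5n}\ln\tfrac32\ge e^{-11K}>2\eta.$$
So condition (ii) fails. □

For the class $\mathcal P_n$, the numbers $\nu_k$ may have either sign. The following lemma replaces positivity.

**Lemma 5** *Let $n^{1/3}\le K\le n$ and $m\ge20K$. Suppose that, in a critical step, every closed subinterval of $[0,1]$ of length $1/K$ contains a point where $|g|\le\eta$. Then*
$$|g(t)|\le\frac1n\qquad\text{for}\quad\Big|t-\frac{t_*}2\Big|\le\frac{t_*}2-\frac CK.$$

**Proof:**
Put $t_0=t_*-\frac1n$ and $\ell=1/(Kt_0)\in[\frac1K,\frac3K]$. Regard $\psi$ as a function of $z=t/t_0$ in the closed unit disc. Choose points
$$a_j\in[(2j-1)\ell,\,2j\ell],\qquad j=1,\dots,k,\qquad k=\Big\lfloor\frac1{2\ell}\Big\rfloor-1,$$
with $|\psi(a_j)|\le2\eta$. Let $\Pi$ be the Lagrange polynomial interpolating $\psi$ at these points. Since $|a_i-a_j|\ge|i-j|\ell$, in the unit disc we have
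$$|\Pi|\le2\eta\,\frac{(4/\ell)^{k-1}}{(k-1)!}\le2\eta e^{4K}\le n^{-2}.$$
Let $B(z)=\prod_j\frac{z-a_j}{1-a_jz}$. By the maximum principle, $|\psi-\Pi|\le2n^2|B|$. The inequality $-\ln x\ge\frac12(1-x^2)$ gives
$$-\ln|B(z)|\ge\frac{1-|z|^2}2\sum_j\frac{1-a_j^2}{|1-a_jz|^2}. \tag{13}$$

Let $|z-\frac12|\le\frac12-\Lambda\ell$, where $\Lambda$ is a large constant. Then $1-|z|^2\ge|1-z|^2+\Lambda\ell$. There are two cases.

If $|1-z|\le\ell^{1/4}$, keep in (13) only the terms with $1-a_j\ge\ell^{1/4}$. Each is at least $\frac1{4(1-a_j)}$, so their sum is at least $c\,\ell^{-1}\ln n$. Hence $-\ln|B(z)|\ge c\Lambda\ln n$.

If $|1-z|>\ell^{1/4}$, then $1-|z|^2\ge\ell^{1/2}$. The sum in (13) is always at least $c/\ell$. Hence $-\ln|B(z)|\ge c\,\ell^{-1/2}\ge c\,n^{1/6}$.

For a suitable $\Lambda$, we get $|B(z)|\le n^{-4}$ in both cases. So $|\psi|\le3n^{-2}$ and $|g|\le1/n$. The disc under consideration contains that of the lemma with $C=\Lambda+1$. □

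**Theorem 5** *On $\mathcal P_n$, problem (1) can be solved deterministically by $O(\frac n{\ln n}\ln\frac1\epsilon)$ calls at real points.*

**Proof:**
Take $K=\lceil Mn/\ln n\rceil$ with a large constant $M$, $m=20K$, and $T=\{\frac1K,\dots,1\}$. Suppose (ii) holds in a critical step. Then Lemma 5 applies.

Use Hadamard's three circles theorem with center $t_*/2$ and radii $t_*/2-C/K$, $\ t_*/2$, and $2$. In view of (12), it gives
$$0=\ln|g(t_*)|\le-(1-\theta)\ln n+4n\theta,\qquad 0\le\theta\le C/K.$$
For large $M$ the right-hand side is negative, which is impossible. □

### 5.3 Randomized method

We need a standard form of the two-constants theorem.

**Lemma 6** *There is an absolute constant $\theta\in(0,1)$ with the following property. Let $x\in\mathbb R$, and let $v$ be subharmonic near the disc $|w-x|\le2\ell$. Suppose that $v\le\beta$ in this disc, and that $v\le\alpha\le\beta$ on a closed set $E\subset[x-\ell,x+\ell]$ of measure at least $\ell$. Then $v(x)\le\theta\alpha+(1-\theta)\beta$.*

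**Proof:**
We may assume that $x=0$ and $\ell=\frac12$. The function
$$U(w)=\int_E\ln\Big|\frac{1-aw}{w-a}\Big|\,da$$
is continuous in the closed unit disc, harmonic off $E$, and zero on the circle. It is bounded by an absolute constant $C$, and $U(0)\ge\frac12\ln2$. By the maximum principle, $v\le\beta-(\beta-\alpha)U/C$. □

**Lemma 7** *Let $K=\lceil n^{1/3}\rceil$ and $m=MK$, where $M\ge20$ is a sufficiently large absolute integer. In a critical step, the set $\{t\in[0,2]:|g(t)|>\eta\}$ has measure at least $1/K$.*

**Proof:**
Assume the contrary. Then Lemma 5 applies. Substitute $t=t_*/(1-w)$, where $w=x+iy$ and $|w|\le\frac14$. We have $\frac25\le|t|\le\frac43$ and
$$|t-t_*/2|^2=t_*^2/4+|t|^2x.$$
The function $v(w)=\ln^+|g(t)|$ is continuous and subharmonic, and $v\le4n$ by (12). For $\ell=C/K$ with a suitable $C$, we have $v=0$ for $x\le-\ell$. Moreover, $|g|\le\eta$ for all real $w$ outside a set of measure at most $\ell$.

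Thus $v$ vanishes, apart from a small set, on the sides of two right angles. Let us show that it grows at most quadratically from their vertex. Put $b=\Lambda\ell$, where $\Lambda\ge6$ is a constant. On the set $\mathcal W=\{|w|\le\frac14,\ x\ge-3\ell\}$, consider
$$V(w)=(x+b)(|y|+b)+\operatorname{Re}w^4.$$
This function is harmonic off the real axis. In $\mathcal W$, we have $|x|\le x+b$ and $\operatorname{Re}w^4=|w|^4-8x^2y^2\ge|w|^4-\frac14|xy|$. Therefore
$$V(w)\ge\tfrac34(x+b)(|y|+b)+|w|^4>0. \tag{14}$$

Let $\mu=\max_{\mathcal W}v/V$. We claim that $\mu\le Cn$. We may assume $\mu>0$. Apply the maximum principle to $v-\mu V$ in the upper and lower halves of $\mathcal W$. It shows that $\mu$ is attained either at a point with $|w|\ge\frac15$, or at a real point $x_0\in(-\ell,\frac15)$.

In the first case, the claim follows from (14). In the second case, for $|w-x_0|\le2\ell$ we have
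$$V(w)-V(x_0)\le2\ell(x_0+b)+2\ell(b+2\ell)+8\ell(|x_0|+2\ell)^3\le\frac C\Lambda V(x_0),$$
with $C$ independent of $\Lambda$. Lemma 6 with $\alpha=0$ gives
$$v(x_0)\le(1-\theta)(1+C/\Lambda)\,\mu V(x_0).$$
For large $\Lambda$ this is less than $\mu V(x_0)$, so the second case is impossible. The claim is proved.

Consequently, in the disc $|w|\le2\ell$,
$$\ln|g|\le\mu V\le Cn\ell^2\le CK,$$
with $C$ independent of $M$. Applying Lemma 6 to $\ln|g|$ at $w=0$, we get
$$0=\ln|g(t_*)|\le\theta\ln\eta+CK=\theta\ln(2n)-\theta MK\ln2+CK.$$
This is false for large $M$. □

**Theorem 6** *On $\mathcal P_n$, problem (1) can be solved by a randomized method with $O\big(n^{1/3}\ln\frac1\epsilon\,\ln\ln\frac8\epsilon\big)$ calls at real points.*

**Proof:**
Take $K$ and $m$ from Lemma 7. At each step, let $T$ consist of $\lceil2K\ln(3J)\rceil$ new independent points, uniformly distributed on $[0,2]$. In a critical step, condition (ii) holds with probability at most
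$$\Big(1-\frac1{2K}\Big)^{|T|}\le\frac1{3J}.$$
Hence, with probability at least $\frac23$, the root is never lost. The equality $p(\tau)=0$ in Step 1 is possible only after such a loss, and in that case we stop. □

Since $\mathcal N_n\subset\mathcal P_n$, Theorems 1–6 establish all entries of the table in the Introduction.

## 6 Conclusion

At a fixed accuracy, the Newton scheme of [9] is within a factor $O(\ln n)$ of the best deterministic method for polynomials with a semi-dominant root. By Theorem 1, knowing that the root dominates all the others in modulus does not help. Non-negativity of the traces does help, and lowers the number of evaluations to order $\sqrt n$. Randomization on the real line lowers it to order $n^{1/3}$, and there non-negativity brings no further gain.

These results concern the number of exact evaluations, and they are sharp in $n$ for fixed $\epsilon$. We claim neither an optimal dependence on $\epsilon$ nor numerical stability of the scheme in Section 5. The lower bounds do not apply to methods that read the entries of the matrix, or to randomized methods that use non-real points.
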